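\documentclass[reprint,amsmath,amssymb,aps]{revtex4-1}

\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{A short proof of fast social-like learning of motor motif sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A small neural network can find out by observation which of the $(n-1)!$ cyclic
orders of $n$ motor motifs a teacher performs. Calvo Tapia, Tyukin, and Makarov
showed that their learning algorithm recovers the order in at most $n-1$ cycles,
after which the couplings that set the durations converge exponentially. Here we
give a short, self-contained proof of this result for the same algorithm, with
the same bound and the same exponent. We look at one neuron at a time and
compare its predecessor in the learner with its predecessor in the teacher. The
ratio of their activities decides the learner's test of the link, and the cyclic
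distance between their labels decreases at every rewiring. No analysis of the
long-time behavior of a wrongly wired learner is required. As a consequence, the
teacher need not be periodic: it only has to show every motif in each learning
cycle.
\end{abstract}

\maketitle

\section{Introduction}

Imitation becomes tractable when a movement is treated as a chain of known
primitives, or motor motifs \cite{Schaal}. An observer then has two things to
learn: the order of the motifs and their durations. Both can be stored in the
couplings of a network with winner-less competition (WLC), whose neurons become
active one after another \cite{Rabinovich,Afraimovich}. Selskii and Makarov
\cite{SM} showed that one such network can tune its couplings by watching
another.

Calvo Tapia, Tyukin, and Makarov \cite{CTM} treated the case in which the order
is also unknown. Their main result is that a learner finds the order within
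$n-1$ cycles and then approaches the teacher's couplings exponentially fast. It
consists of three theorems: convergence under the correct wiring, a regression
test that recognizes correct links, and a bound on the number of iterations.
Most of the work goes into the test. Its proof solves the coupling equation by
variation of constants, expresses the solution after $k$ periods through a
geometric series, passes to the limit $k\to\infty$, and then treats the two
implications separately. The bound on the iterations counts the successors tried
for each neuron. It relies on the assertion that the search is exhaustive and
never offers a neuron as its own successor.

The rewiring rule later reappeared, up to relabeling, as the circular shift
strategy in the game of Permutation Wordle. Kutin and Smithline \cite{KS} found
its exact running time by following the set of values that lie to the right of
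their correct positions. Together with Vatter they proved that the strategy is
optimal in that game \cite{KSV}. These works take the feedback on correct
positions as given, so they concern only the combinatorial part of the problem.

In this work we prove all three theorems of \cite{CTM} by comparing the two
predecessors of a single neuron. The main simplification is in the test. The
authors of \cite{CTM} obtain one implication by differentiating an exact fit. We
observe that this step is reversible, so that one identity gives both
implications. The general solution, the lemma on shifts by a period, its
corollary on the limit, and periodicity itself are then unnecessary. For the
rewiring we use the fact, present in \cite{KS,KSV}, that a shifted value never
jumps over its destination. Applied to one neuron on the circle, it gives the
bound directly, without counting sets of successors or of misplaced values. The
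proof of exponential convergence is that of \cite{CTM}, to which we add an
explicit lower bound on the activities. No result of these papers is used in the
proofs.

\section{Network generating sequences of motifs}
\label{Sec_Model}

We begin with the model of \cite{CTM}, written with permutations in place of
pathway matrices. There are $n\ge3$ neurons, one for each motif, with labels in
$V=\{1,\dots,n\}$ read modulo $n$. A \emph{wiring} is a permutation $\sigma$ of
$V$, where $\sigma(j)$ is the successor of $j$. Given $\gamma\in\mathbb{R}^n$,
the coupling matrix $\rho_{\sigma,\gamma}$ acts by
\begin{equation}
\label{Rho}
(\rho_{\sigma,\gamma}x)_i = 2\sum_{r\in V}x_r - x_i - (2-\gamma_j)x_j,
\quad i=\sigma(j).
\end{equation}
If $\sigma$ has no fixed point, this matrix has $1$ on the diagonal, $\gamma_j$
in position $(\sigma(j),j)$, and $2$ elsewhere. The algorithm below never
creates a fixed point from its standard start. To cover other starts we use
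(\ref{Rho}) for all permutations, in agreement with Eqs.~(15) and (16) of
\cite{CTM}.

The teacher's wiring $\pi$ is a cycle of length $n$, and its couplings
$\alpha\in(0,1)^n$ set the durations of the motifs. Its state obeys
\begin{equation}
\label{Teacher}
\dot x_i = x_i\big(1-(\rho_{\pi,\alpha}x)_i\big)+\epsilon, \qquad \epsilon>0,
\end{equation}
with $x(0)$ in the cube $[0,1+\epsilon]^n$.

The activities stay away from zero. Indeed, the cube is forward invariant, since
$\dot x_i=\epsilon$ on the face $x_i=0$ and $\dot x_i\le-\epsilon^2$ on the face
$x_i=1+\epsilon$. In the cube we have $\dot x_i\ge\epsilon-Lx_i$ with
$L=2n(1+\epsilon)$, and hence
\begin{equation}
\label{Lower}
x_i(t)\ge \frac{\epsilon}{L}\big(1-e^{-Lt}\big)>0, \qquad t>0.
\end{equation}

\begin{definition}
\label{Def_Demo}
Neuron $j$ is active at time $t$ if $x_j(t)>x_r(t)$ for all $r\ne j$. A bounded
interval $I=[s,s')$, $s\ge0$, is a demonstration if every neuron is active at
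some time in its interior.
\end{definition}

In \cite{CTM} the order is learned from a teacher on a $T$-periodic WLC orbit,
along which the neurons are active in turn. Every interval of length $T$ is then
a demonstration, and this is the only property of WLC that we need.

\section{Fast learning from a teacher}
\label{Sec_Learn}

The learner has a wiring $\sigma$ and couplings $\gamma(t)$. It observes $x(t)$
but knows neither $\pi$ nor $\alpha$. While $\sigma$ is held fixed, starting
from time $s$, it applies the adaptive rule of \cite{CTM}, which derives from
\cite{Tyukin}:
\begin{equation}
\label{Rule}
\begin{split}
\dot\theta_i &= x_i\big(1-(\rho_{\sigma,\gamma}x)_i\big)+\epsilon,\\
\gamma_j(t) &= \gamma_j(s)+\big[\theta_{\sigma(j)}-x_{\sigma(j)}\big]_s^t.
\end{split}
\end{equation}
As in \cite{CTM}, learning means recovering $\pi$ and $\alpha$. The learner's
own neuronal state enters neither the rule nor the theorems.

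Consider a neuron $i$ with predecessor $j$ in the learner and predecessor $l$ in
the teacher:
\begin{equation}
\label{Pred}
\sigma(j)=i=\pi(l).
\end{equation}
In the difference $\dot\gamma_j=\dot\theta_i-\dot x_i$ only the last term of
(\ref{Rho}) survives, so that
$\dot\gamma_j=x_i[(2-\gamma_j)x_j-(2-\alpha_l)x_l]$. This equation is linear,
and its solution exists for all time. For $t>0$ we write it as
\begin{equation}
\label{Key}
\dot\gamma_j=p_j\,(a_j-\gamma_j),
\end{equation}
where
\begin{equation}
\label{Target}
p_j=x_ix_j>0, \qquad a_j=2-(2-\alpha_l)\frac{x_l}{x_j}.
\end{equation}
Thus $\gamma_j$ relaxes toward a target $a_j$. For a correct link ($l=j$) the
target is the constant $\alpha_j$. For a wrong link it moves with the ratio
$x_l/x_j$.

\subsection{Learning the durations}

Suppose first that the order is already known.

\begin{theorem}
\label{Th1}
Let $\sigma=\pi$. For all $x(0)$ and $\gamma(0)$ there are $M,\kappa>0$ such
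that
\begin{equation}
\label{Exp}
\|\gamma(t)-\alpha\|_2\le Me^{-\kappa t}, \qquad t\ge0.
\end{equation}
If $x$ is $T$-periodic, one can take
\begin{equation}
\label{Kappa}
\kappa=\min_{j\in V}\frac1T\int_0^T p_j(t)\,\mathrm{d}t.
\end{equation}
\end{theorem}

We prove this in Appendix~\ref{App1}.

\subsection{Recognizing a correct link}

Now let $\sigma$ be any wiring, held fixed on $I=[s,s')$. The learner computes
$f_j(t)=\exp(-\int_s^t p_j)$ and the residual of the linear regression of
$\gamma_j$ on $f_j$:
\begin{equation}
\label{Residual}
e_j^*=\min_{\delta\in\mathbb{R}^2}\frac{1}{2|I|}
\int_I(\gamma_j-\delta_1-\delta_2f_j)^2\,\mathrm{d}t.
\end{equation}
The minimum is attained at the orthogonal projection of $\gamma_j$ onto the span
of $1$ and $f_j$. This residual is the quantity $e_j(\delta_j^*)$ of \cite{CTM}.
A different lower limit in the definition of $f_j$ only rescales $\delta_2$.

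\begin{theorem}
\label{Th2}
If $I$ is a demonstration, then for every $j\in V$ and every $\gamma(s)$
\begin{equation}
e_j^*=0 \iff \sigma(j)=\pi(j).
\end{equation}
\end{theorem}

Appendix~\ref{App2} contains the proof. Periodicity alone would not suffice
here. If all $\alpha_j$ are equal, then (\ref{Teacher}) has an equilibrium with
equal positive coordinates, at which all targets are constant and every link
passes the test.

\subsection{Learning the order}

Let $I_k=[t_{k-1},t_k)$, with $0=t_0<t_1<\cdots$, be consecutive demonstrations.
For $t_k=kT$ the following is the algorithm of \cite{CTM}.

\begin{itemize}
\item[$\mathbf{S_0}$:] Put $\sigma(j)=j+1$ for all $j$, take any $\gamma(0)$,
and put $\theta(0)=0$.
\item[$\mathbf{S_1}$:] For $k=1,2,\dots$ do the following.
\begin{enumerate}
\item Run (\ref{Rule}) on $I_k$ and form $\Omega=\{j: e_j^*\neq0\}$.
\item If $\Omega$ is empty, go to $\mathbf{S_2}$.
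\item Otherwise list $\Omega$ as $\omega_1<\dots<\omega_m$, put
$\omega_{m+1}=\omega_1$, and make the simultaneous replacements
\begin{equation}
\label{Shift}
\sigma(\omega_r)\leftarrow\sigma(\omega_{r+1}), \quad 1\le r\le m.
\end{equation}
\end{enumerate}
\item[$\mathbf{S_2}$:] Keep $\sigma$ and continue to run (\ref{Rule}).
\end{itemize}

\begin{theorem}
\label{Th3}
Step $\mathbf{S_1}$ ends with $\sigma=\pi$ after at most $n-1$ iterations,
including the one that finds $\Omega$ empty. From an arbitrary initial wiring,
$\sigma=\pi$ holds after at most $n-1$ rewirings, and the next iteration
confirms it.
\end{theorem}

The proof occupies Appendix~\ref{App3}.

The main result of \cite{CTM} follows. The learner enters $\mathbf{S_2}$ with
the teacher's order by time $t_{n-1}$, which is $(n-1)T$ in the periodic case,
and Theorem~\ref{Th1} applies from that moment. Since $\gamma$ is bounded on the
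preceding interval, (\ref{Exp}) holds for the whole run with a larger $M$. For a
periodic teacher the exponent is (\ref{Kappa}), with $p_j=x_{\pi(j)}x_j$.

\section{Worked example}

The proof of Theorem~\ref{Th3} follows the cyclic distance between the two
predecessors in (\ref{Pred}):
\begin{equation}
\label{Dist}
d_i=(j-l)\bmod n\ \in\{0,\dots,n-1\}.
\end{equation}
Table~\ref{Tab1} lists these distances for the teacher with 13 neurons simulated
in \cite{CTM}, whose cycle is
\begin{equation*}
\pi=(1,10,12,4,9,13,7,8,2,6,11,3,5).
\end{equation*}
Each column decreases strictly until it reaches zero. The run takes five
iterations, as it did in that simulation.

\begin{table}[t]
\caption{Distances $d_i$ during iteration $k$. A zero means that the link
entering neuron $i$ is correct.}
\label{Tab1}
\begin{ruledtabular}
\begin{tabular}{c|ccccccccccccc}
$k\backslash i$&1&2&3&4&5&6&7&8&9&10&11&12&13\\ \hline
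1&8&6&4&4&1&3&6&0&4&8&4&1&3\\
2&7&5&3&3&0&2&5&0&2&7&3&0&2\\
3&6&4&2&2&0&0&4&0&1&5&2&0&0\\
4&3&3&1&1&0&0&1&0&0&4&0&0&0\\
5&0&0&0&0&0&0&0&0&0&0&0&0&0
\end{tabular}
\end{ruledtabular}
\end{table}

The row sums are $52,39,26,13,0$. This pattern is general, although the theorems
do not depend on it. By Appendix~\ref{App3}, the decrements in one rewiring are
the gaps between cyclically consecutive elements of $\Omega$, which add up to
$n$. At $\mathbf{S_0}$ we have
\begin{equation*}
\sum_i d_i=\sum_l\big((\pi(l)-1-l)\bmod n\big)=n(N-1),
\end{equation*}
where $N$ is the number of $l$ with $\pi(l)<l$. Hence $\mathbf{S_1}$ takes
exactly $N$ iterations. This is the count of Kutin and Smithline (Lemma~3.4 of
\cite{KS}, Lemma~8 of \cite{KSV}) in the present labeling. The teacher
$\pi(l)=l-1$ attains the bound $n-1$.

\section{Conclusion}

Both the test and the rewiring in the algorithm of \cite{CTM} are governed by
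the two predecessors of a neuron. If they differ, each is active at some moment
of a demonstration. The target in (\ref{Key}) then moves and the link is
rejected. The rewiring brings the learner's predecessor closer to the teacher's,
and once they coincide the same equation gives exponential convergence.

The argument uses one demonstration at a time. It therefore also covers learning
cycles of unequal length and a teacher that has not yet settled on its limit
cycle, provided that each cycle shows all motifs. Like the original theorems, it
assumes exact observation of the teacher and an exact test of $e_j^*=0$.

\appendix

\section{Proof of Theorem \ref{Th1}}
\label{App1}

Here $a_j=\alpha_j$, so (\ref{Key}) gives
\begin{equation*}
\gamma_j(t)-\alpha_j=(\gamma_j(0)-\alpha_j)\,e^{-\int_0^tp_j}.
\end{equation*}
It suffices to find $\kappa>0$ and $\tau$ with
$\int_0^tp_j\ge\kappa(t-\tau)$ for all $j$ and $t\ge0$. Then (\ref{Exp}) holds
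for any $M\ge e^{\kappa\tau}\|\gamma(0)-\alpha\|_2$.

By (\ref{Lower}), all activities are at least $\epsilon/(2L)$ for $t\ge1$, so we
may take $\kappa=\epsilon^2/(4L^2)$ and $\tau=1$. If $x$ is $T$-periodic, then
$[0,t]$ contains at least $t/T-1$ full periods, so we may take (\ref{Kappa}) and
$\tau=T$. \hfill$\square$

\section{Proof of Theorem \ref{Th2}}
\label{App2}

Let $l$ be as in (\ref{Pred}). We work in the interior of $I$. For any constant
$\delta_1$, Eq.~(\ref{Key}) says that $u=\gamma_j-\delta_1$ satisfies
\begin{equation*}
\dot u+p_ju=p_j(a_j-\delta_1).
\end{equation*}
The left side vanishes identically if and only if $u$ is a multiple of $f_j$.
Since all functions are continuous, $p_j>0$, and $\alpha_l\ne2$, we obtain
\begin{align*}
e_j^*=0 &\iff \gamma_j-\delta_1\equiv\delta_2f_j \ \text{ for some }\delta\\
&\iff a_j\equiv\delta_1 \ \text{ for some }\delta_1\\
&\iff x_l/x_j \ \text{ is constant}.
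\end{align*}
If $l=j$, the ratio is constant. If $l\ne j$, it is greater than $1$ when $l$ is
active and less than $1$ when $j$ is active. Hence $e_j^*=0$ exactly when $l=j$,
that is, when $\sigma(j)=\pi(j)$. \hfill$\square$

\section{Proof of Theorem \ref{Th3}}
\label{App3}

By Theorem~\ref{Th2}, in every iteration $\Omega$ is the set on which $\sigma$
and $\pi$ differ. Fix a neuron $i$, with $j$, $l$, and $d_i$ given by
(\ref{Pred}) and (\ref{Dist}).

If $j=l$, then $j\notin\Omega$ and the link is kept. If $j\ne l$, then both $j$
and $l$ lie in $\Omega$, because $\sigma(j)=i\ne\pi(j)$ and
$\pi(l)=i\ne\sigma(l)$. After the shift (\ref{Shift}), the learner's predecessor
of $i$ is the first element of $\Omega$ in the list $j-1,j-2,\dots$. As
$l=j-d_i$ lies in $\Omega$, the predecessor moves by at least $1$ and at most
$d_i$ places. Thus every rewiring decreases each positive $d_i$ and preserves
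each zero.

For any initial wiring $d_i\le n-1$, so $n-1$ rewirings suffice. For the wiring
of $\mathbf{S_0}$ we have $j=i-1$ and $l\ne i$, so $d_i\le n-2$. Then
$\sigma=\pi$ after at most $n-2$ rewirings, and the next iteration finds
$\Omega$ empty. In this case $j$ stays on the arc $i-1,i-2,\dots,l$, which does
not contain $i$, so no fixed point occurs. \hfill$\square$

\end{document}
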